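\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\tM}{\widetilde M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}

\title{Minimax-Optimal Calibration of Digital Twins\\ under Arbitrary Human--Twin Noise Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
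\maketitle

\begin{abstract}
Digital twins can predict how $n$ people would answer a new question: a regression on $m$ reference questions is fitted to the twins and then applied to the people. Fan, Huang, Peng, Wang and Wu (2026) bound the error of ridge regression in this problem, allowing arbitrary dependence between human and twin noise. Their bound uses an oracle penalty and vanishes only if the number $S$ of simulator draws per entry diverges. We give a data-driven principal component rule with a stronger oracle inequality, under which one draw suffices for consistency. We also prove a matching lower bound. For transfer coefficients of norm at most one, this determines the minimax error in their model up to absolute constants, jointly in the dimensions, noise levels, stability and misalignment. Dependence between the two noises contributes a term of order $S^{-1/4}$. It inflates the optimal error by a factor of at most order $1+(m/n)^{1/4}$, and this factor is attained. For exact, diffuse transfer with $r$ factors, reaching the human noise floor takes on the order of $1+rm/n$ draws under independence and $1+rm/n+(m/n)^2$ draws under arbitrary dependence.
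\end{abstract}

\section{Introduction}

\subsection{Background}
A digital twin (DT) is a language model prompted to answer as a particular person would. Its answers are often biased, but the relations among its answers may still resemble human ones. The SYN-DIGITS framework of Fan et al.~\cite{fan} uses this observation. It learns from the DTs how a target question depends on reference questions, and applies that rule to the reference answers of real people. Since each twin is built from its owner's data, the framework makes no assumption about the joint law of the human and DT noise.

\subsection{Problem and Existing Approaches}
The main result of \cite{fan} is an oracle inequality for ridge regression, restated in \eqref{eq:source} below. Consider its most favorable case, in which the two systems share a well-conditioned $r$-dimensional question space and the transfer coefficient has norm of order $m^{-1/2}$. The bound on root-mean-square error is then
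\begin{equation}\label{eq:old}
\frac1{\sqrt S}+\frac1{\sqrt m}+\frac1{\sqrt n}+\sqrt{\frac m{nS}}.
\end{equation}
This does not tend to zero at $S=1$, the value used in the experiments of \cite{fan}. The penalty that achieves it depends on the unknown mean matrices, and no lower bound is given. Faster rates are known for principal component regression with strong factors and independent noise in the two systems \cite{ass}. This leaves the following question.
\begin{center}
\emph{What is the best possible accuracy of calibration when\\ human and twin noise may be dependent, and which method attains it?}
\end{center}

\subsection{Core Idea and Contributions}
A direction estimated from the DTs contains DT noise. When it is applied to human answers, correlation between the two noises produces a spurious signal. Weak directions suffer most from this effect, and they are also the cheapest to discard. The right place to stop can be found from the human \emph{reference} answers. We obtain three results.
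\begin{enumerate}
\item \textbf{A stronger oracle inequality.} Theorem~\ref{thm:upper} bounds the error of a data-driven principal component rule, with no rank, spectral gap or factor strength condition. With its default input, the rule satisfies the bound of \cite{fan}, up to a constant, for every candidate subspace whose coefficient has norm at most one. The term $S^{-1/2}$ is replaced by $\sqrt{r/(nS)}$.
\item \textbf{The minimax rate.} Theorem~\ref{thm:minimax} shows that every term of the resulting bound is necessary. Let $\varrho\in[0,1]$ measure dependence, with $\varrho=1$ meaning no restriction. In the setting of \eqref{eq:old}, the optimal error is of order
\begin{equation}\label{eq:new}
\frac1{\sqrt m}+\sqrt{\frac r{nS}}+\frac{\sqrt\varrho}{S^{1/4}\sqrt n}.
\end{equation}
\item \textbf{Limits of ridge and of adaptation.} Ridge regression misses this rate by a polynomial factor, even with an oracle penalty. Our rule takes a coefficient cap and a bound on $\varrho$ as inputs, both with default value one. We show that neither can be learned from the data in general.
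\end{enumerate}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:warm} sets up the problem and treats one factor. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:disc} concludes. Proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

\paragraph{Calibration of digital twins.}
The model, the candidate subspaces and their defects are due to Fan et al.~\cite{fan}. So is the deterministic inequality that converts DT error into human error, which we reuse in Corollary~\ref{cor:sub}. We study their individual-level problem only.

\paragraph{Synthetic control and matrix completion.}
Transferring a principal component regression (PCR) is the synthetic interventions method \cite{si}. Agarwal, Shah and Shen \cite{ass} prove that its squared error is $1/n$ up to logarithms when the rank is fixed and the dimensions are proportional. They assume known ranks, signals above the noise level, row-space inclusion, and independent training and test noise. Consistency at $S=1$ is therefore already known in that special case. Entrywise guarantees under independent noise appear in \cite{snn,yw}. Jalan et al.~\cite{jalan} prove minimax bounds for transfer between matrices that share both their row and column spaces. Hirshberg \cite{hirshberg} gives upper bounds for regularized synthetic control that allow weak factors and serially correlated noise. To our knowledge, no earlier work determines the minimax cost of dependence between the two noise matrices.

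\paragraph{Errors in variables.}
Bing et al.~\cite{bing} analyze PCR with a data-driven rank in random-design factor models. Dang, Patil and Rinaldo \cite{dang} obtain minimax rates for prediction from noisy Gaussian covariates, with an independent test point drawn from the training law. They also show that Tikhonov methods without thresholding can be suboptimal; Proposition~\ref{prop:ridge} is a counterpart for transfer. Our lower bounds build on the classical fact that Gaussian signal and Gaussian noise can be traded against each other without changing the law of the data \cite{reiersol}.

\paragraph{Adaptive regularization.}
Our selection rule applies Lepski's principle \cite{lepski,mp} twice. Norm-based safeguards on an inverse have been used for noisy operators \cite{hr} and missing blocks \cite{ccz}, and Wang \cite{wang} tunes a regression using unlabeled target covariates. The ingredient specific to our problem is a computable bound on the transferred human noise that is valid under every coupling of the two systems.

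\section{Warm-up: The Effect of Dependent Noise}\label{sec:warm}

\subsection{Problem Setup}
We write $\norm\cdot$ for the Euclidean and operator norms, $s_j(\cdot)$ for the $j$th singular value (zero beyond the rank), and $s_{\min}(\cdot)$ for the smallest nonzero one. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

The human and DT mean matrices are $M=[A\mid a]$ and $\tM=[X\mid x]$. The blocks $A,X\in\R^{n\times m}$ correspond to the reference questions. The vectors $a,x\in\R^n$ correspond to the target question, which has index $\star=m+1$. The means are fixed, which amounts to conditioning on the latent representations in \cite{fan}. We observe
\[
H=A+E,\qquad Z=X+W,\qquad y=x+w.
\]
A \emph{predictor} is a function $\widehat a$ of $(H,Z,y)$, possibly randomized. Its error is
\[
\Err(\widehat a)=n^{-1/2}\norm{\widehat a-a},
\]
the square root of the excess risk in \cite{fan}. We impose their noise assumption throughout.

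\begin{assumption}\label{asm}
The entries of $E$ are independent and centered, with sub-Gaussian norm at most $\sigma$. The matrix $[W\mid w]$ is the average of $S$ matrices whose entries are all independent and centered, with sub-Gaussian norm at most $\sigma_{DT}$. Here $\sigma,\sigma_{DT}>0$, and we put $\tau=\sigma_{DT}/\sqrt S$.
\end{assumption}

A \emph{model} consists of the means and a joint law for the noise. The following scale covers both the unrestricted case and the independent case.

\begin{definition}[Dependence level]
Every model has level $1$. A model has level $\varrho\in[0,1)$ if the pairs of columns $(E_j,W_j)$, $j\le m$, are independent across $j$ and $\norm{\mathbb E[EW^\top]}\le\varrho\sigma\tau m$.
\end{definition}

Thus $\varrho=1$ is exactly the setting of \cite{fan}, and independent systems have level $0$.

\subsection{A Theoretical Case Study: One Factor}
Call a model \emph{$(r,B,L)$-exact} if $A\ne0$ and, for some $\beta$ with $\norm\beta\le B$,
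\begin{equation}\label{eq:exact}
a=A\beta,\quad x=X\beta,\quad \row(A)\subseteq\row(X),\quad \rank X\le r,\quad 2\norm A\le L\,s_{\min}(X).
\end{equation}
Such models have no structural misalignment. Even so, dependence limits every method.

\begin{proposition}[One factor]\label{prop:one}
There is an absolute constant $c>0$ with the following property. For all $B,L>0$, $\varrho\in(0,1]$ and every predictor, some $(1,B,L)$-exact model of level $\varrho$ satisfies
\[
\mathbb P\Big(\Err(\widehat a)\ge cB\sqrt{\varrho L\sigma\tau m/n}\Big)\ge\tfrac14 .
\]
The noise can be taken Gaussian, with known and equal variances within each system.
\end{proposition}

\paragraph{Discussion.}
The following heuristic explains the rate. Suppose the DT factor has singular value $s$. Ignoring the factor costs up to $LsB$ in Euclidean norm. Using it brings in the product $EW^\top$, at a cost of up to $B\varrho\sigma\tau m/s$. At the least favorable $s$, both costs equal $B\sqrt{\varrho L\sigma\tau m}$, which is proportional to $S^{-1/4}$. The proof in Appendix~\ref{app:one} lets the noise covariance cancel the signal covariance. The data then carry no information on whether the humans agree or disagree with their twins.

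\section{Individual-level Calibration}\label{sec:upper}

\subsection{Algorithm}
Let $Z=\sum_{j\le R}s_ju_jv_j^\top$ be a singular value decomposition, with $R=\rank Z$. Set $s_0=\infty$ and $s_j=0$ for $j>R$. For $0\le k\le R$, define
\[
P_k=\sum_{j\le k}u_ju_j^\top,\qquad
b_k=\sum_{j\le k}\frac{u_j^\top y}{s_j}\,v_j,\qquad
g_k=\sum_{j\le k}\frac{u_j^\top y}{s_j^2}\,u_j,
\]
where sums start at $j=1$. Then $b_k=Z^\top g_k$ is the PCR coefficient with $k$ components. Fix $\alpha\in(0,1)$ and put $\ell=\log(4/\alpha)$. With the absolute constant $C_0$ of Lemma~\ref{lem:noise}, let
\begin{gather*}
\nu=C_0\tau\sqrt{n+m+\ell},\qquad \zeta=C_0\sigma\sqrt{n+\ell},\qquad \omega=C_0\varrho\sigma\tau m+\zeta\nu,\\
q_k=C_0\tau\sqrt{k+\ell},\qquad p_k=2\zeta\norm{b_k}+\omega\norm{g_k}.
\end{gather*}
With high probability, $q_k$ bounds the DT target noise in the first $k$ components, and $p_k$ bounds the transferred human noise $\norm{Eb_k}$.

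\begin{algorithm}[PCR balanced on both systems]\label{alg}
The inputs are the data, $\sigma$, $\tau$, $\alpha$, a level $\varrho$ (default $1$) and a cap $\bar B>0$ (default $1$).
\begin{enumerate}
\item Let $K_0$ be the largest $k\ge0$ with $s_k>\nu$ and $\norm{b_k}\le2\bar B$.
\item Let $K_1$ be the smallest $k\le K_0$ with $\norm{(P_j-P_k)y}\le2q_j$ for all $k<j\le K_0$.
\item Let $\widehat k$ be the smallest $k\le K_1$ with $\norm{H(b_j-b_k)}\le2p_j$ for all $k<j\le K_1$.
\item Output $\widehat a=Hb_{\widehat k}$.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical Analysis}

\paragraph{Connecting the two systems.}
For $L>0$ and $\Delta\ge0$, call $(L,\Delta)$ a \emph{transfer pair} if
\begin{equation}\label{eq:pair}
\norm{Ab}\le L\norm{Xb}+\sqrt n\,\Delta\norm b\qquad\text{for all }b\in\R^m.
\end{equation}
This is not an extra assumption, since every $L$ forms a transfer pair with some $\Delta$. For $\beta\in\R^m$, let
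\[
\varepsilon_{HU}(\beta)=n^{-1/2}\norm{A\beta-a},\qquad \varepsilon_{DT}(\beta)=n^{-1/2}\norm{X\beta-x}.
\]
Up to constants, the noise radii of \cite{fan} are $\xi_{DT}=\tau\sqrt{(n+m+\ell)/n}$ and $\xi_{HU}=\sigma\sqrt{(n+m+\ell)/n}$. Our noise term is
\begin{equation}\label{eq:N}
N_\varrho(r,B,L)=L\tau\sqrt{\frac{r+\ell}n}+B\left\{L\xi_{DT}+\sigma\sqrt{\frac{n+\ell}n}+\sqrt{\frac{\varrho L\sigma\tau m}n}\right\}.
\end{equation}

\begin{theorem}[Adaptive transfer]\label{thm:upper}
Suppose the model has level $\varrho$. With probability at least $1-\alpha$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\Err(\widehat a)\lesssim \varepsilon_{HU}(\beta)+L\,\varepsilon_{DT}(\beta)+\bar B\Delta+L\norm\beta\frac{s_{r+1}(X)}{\sqrt n}+N_\varrho(r,\norm\beta,L)
\end{equation}
simultaneously for all $\beta$ with $\norm\beta\le\bar B$, all transfer pairs $(L,\Delta)$ and all integers $r\ge0$.
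\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\paragraph{Candidate subspaces.}
We now express the bound in the terms of \cite{fan}, for $M,\tM\ne0$. A nonzero subspace $\cV\subseteq\R^{m+1}$ is a \emph{candidate} if $e_\star\notin\cV$ and
\[
\gamma_\cV:=\min_{v\in\cV,\ \norm v=1}\frac{\norm{\tM v}}{\norm M}>0.
\]
Let $\beta_\cV$ be the shortest vector with $v_\star=\beta_\cV^\top v_{1:m}$ for all $v\in\cV$. Put $B_\cV=\norm{\beta_\cV}$ and $L_\cV=1/\gamma_\cV$. With $P_\cV$ the projector onto $\cV$, the two defects are
\[
\Delta_{HU}(\cV)=n^{-1/2}\norm{M(I-P_\cV)},\qquad \Delta_{DT}(\cV)=n^{-1/2}\norm{\tM(I-P_\cV)}.
\]
The ridge transfer theorem \cite[Section~4.2]{fan} states that, for each $\eta>0$, some penalty depending on the means gives $\Err\lesssim\inf_\cV F(\cV)+\eta$ with probability at least $1-\alpha$, where
\begin{equation}\label{eq:source}
F(\cV)=(1+B_\cV)\big\{\Delta_{HU}(\cV)+L_\cV\Delta_{DT}(\cV)+L_\cV\xi_{DT}\big\}+B_\cV\,\xi_{HU}.
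\end{equation}

\begin{corollary}\label{cor:sub}
On the event of Theorem~\ref{thm:upper}, every candidate with $B_\cV\le\bar B$ satisfies
\begin{equation}\label{eq:sub}
\Err(\widehat a)\lesssim(1+\bar B)\big\{\Delta_{HU}(\cV)+L_\cV\Delta_{DT}(\cV)\big\}+N_\varrho(\dim\cV,B_\cV,L_\cV).
\end{equation}
If also $\bar B\le1+B_\cV$, the right side is $\lesssim F(\cV)$.
\end{corollary}

\paragraph{Discussion.}
The defaults $\bar B=\varrho=1$ cover all candidates with $B_\cV\le1$ at once. If one input may be chosen by an oracle, as the penalty is in \cite{fan}, then $\bar B=1+B_\cV$ for a nearly optimal $\cV$ recovers their bound in full. Two terms of \eqref{eq:source} improve. The stand-alone term $L_\cV\xi_{DT}$ becomes $L_\cV\tau\sqrt{(\dim\cV+\ell)/n}$. The term $B_\cV\sigma\sqrt{m/n}$, which does not decrease with $S$, becomes $B_\cV\sqrt{L_\cV\sigma\tau m/n}$.

\paragraph{One draw, without low rank.}
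Suppose $|X_{ij}|\le1$, $(L,0)$ is a transfer pair, and some $\beta$ with $\norm\beta=O(m^{-1/2})$ and $\norm\beta\le1$ fits both systems exactly. This is the exact-transfer setting of \cite[Section~3.4]{fan} with bounded DT means. Then $s_{r+1}(X)^2\le nm/(r+1)$. For fixed $L,\sigma,\sigma_{DT},\alpha$, the choice $r=\lfloor\sqrt{nS}\rfloor$ in \eqref{eq:upper} gives
\[
\Err(\widehat a)=O\big(m^{-1/2}+(nS)^{-1/4}\big).
\]
This vanishes at $S=1$ as $m,n\to\infty$, whatever the rank, the ratio $m/n$ and the dependence.

\section{Minimax Optimality}\label{sec:lower}

\subsection{The Optimal Rate}
Fix $n,m,S,\sigma,\sigma_{DT}$. Let $\cP=\cP(r,B,L,\delta_{HU},\delta_{DT},\varrho)$ be the set of models of level $\varrho$ that have a candidate $\cV$ with
\[
\dim\cV\le r,\quad B_\cV\le B,\quad L_\cV\le L,\quad \Delta_{HU}(\cV)\le\delta_{HU},\quad \Delta_{DT}(\cV)\le\delta_{DT}.
\]
Define
\begin{equation}\label{eq:psi}
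\psi_\varrho=\delta_{HU}+L\delta_{DT}+L\tau\sqrt{\frac rn}+B\left\{\sigma+L\tau+L\tau\sqrt{\frac mn}+\sqrt{\frac{\varrho L\sigma\tau m}n}\right\}.
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:minimax}
There are absolute constants $c,C>0$ such that the following hold for all $2\le r\le\min(n,m)$, $0<B\le1$, $L>0$, $\delta_{HU},\delta_{DT}\ge0$ and $\varrho\in[0,1]$.
\begin{enumerate}
\item[(a)] Under every model in $\cP$, Algorithm~\ref{alg} with level $\varrho$, $\bar B=1$ and $\alpha=1/10$ satisfies $\mathbb P(\Err\le C\psi_\varrho)\ge9/10$.
\item[(b)] For every predictor, some model in $\cP$ satisfies $\mathbb P(\Err\ge c\psi_\varrho)\ge1/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The algorithm is not given $r$, $B$, $L$ or the defects. The range $B\le1$ includes every class in which the error can be $o(\sigma)$, because the classes grow with $B$ and $\psi_\varrho\ge\sigma$ at $B=1$.

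\paragraph{The cost of dependence.}
The inequality of arithmetic and geometric means, applied to $\sigma$ and $L\tau\sqrt{m/n}$, gives
\[
\psi_\varrho/\psi_0\le1+\tfrac12\sqrt\varrho\,(m/n)^{1/4}.
\]
This order is attained when $m\ge n$, $L\tau\sqrt{m/n}=\sigma$, $B=1$ and the defects vanish. Dependence thus costs only a constant when $m\lesssim n$, and can cost a polynomial factor when $m\gg n$. The second regime arises in the new-user problem of \cite{fan}, where the matrices are transposed.

\paragraph{The number of simulator draws.}
Take $\sigma,\sigma_{DT},L\asymp1$, $B\asymp m^{-1/2}$ and zero defects. Then \eqref{eq:psi} reduces to \eqref{eq:new}. Error of order $m^{-1/2}$, which is the best possible even with noiseless twins, is attainable if and only if
\[
S\gtrsim\frac{rm}n+\Big(\frac{\varrho m}n\Big)^2.
\]
For $m\asymp n$ and bounded $r$, one draw is enough, whereas \eqref{eq:old} requires on the order of $n$ draws.

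\paragraph{Known variances and individual draws.}
Only the terms $BL\tau$ and $BL\tau\sqrt{m/n}$ of the lower bound use unknown noise variances. When $L\tau\le\varrho\sigma$, the other terms dominate them. In that regime, part (b) holds for Gaussian noise with known variances, even for predictors that see all $S$ draws.

\subsection{Limits of Ridge and of Adaptation}
The optimal rate requires a change of estimator. Let $\widehat\beta_\lambda$ minimize $n^{-1}\norm{Z\beta-y}^2+\lambda\norm\beta^2$.

\begin{proposition}[Ridge is suboptimal]\label{prop:ridge}
Let $m=n$ and $S=1$, and let all noise entries be independent $N(0,1)$. For unit vectors $u,v$, let $A=X=n^{2/3}uv^\top$ and $a=x=n^{1/6}u$. For every deterministic sequence $\lambda_n\ge0$,
\[
\mathbb P\big(\Err(H\widehat\beta_{\lambda_n})\ge n^{-1/3}/104\big)\to1.
\]
\end{proposition}

In this example, \eqref{eq:upper} with $\beta=v/\sqrt n$, $r=L=1$ and $\Delta=0$ gives error $O(n^{-1/2})$ for Algorithm~\ref{alg}. The next result explains the inputs $\bar B$ and $\varrho$.

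\begin{proposition}[Two necessary inputs]\label{prop:inputs}
Fix $\alpha=1/10$ and any $C>0$.
\begin{enumerate}
\item[(a)] For $n,m\ge2$, no predictor satisfies $\mathbb P\big(\Err\le C\inf_\cV F(\cV)\big)>1/2$ under every model with $M,\tM\neq0$.
\item[(b)] There is $c>0$, depending only on $C$, such that the following holds when $m\ge n/c$. Suppose a predictor satisfies the conclusion of Theorem~\ref{thm:upper}, with constant $C$, $\varrho=0$ and $\bar B=1$, whenever the two systems are independent. Then $\mathbb P(\Err\ge c\sigma\sqrt{m/n})\ge1/2$ under some model with $M=0$.
\end{enumerate}
\end{proposition}

By (a), no data-driven method attains the bound of \cite{fan} over candidates with unrestricted $B_\cV$. In the model of (b), Algorithm~\ref{alg} with $\varrho=1$ has error zero with probability at least $9/10$: take $\beta=0$, $\Delta=0$ and $L\downarrow0$ in \eqref{eq:upper}. Both propositions are proved in Appendices~\ref{app:ridge} and~\ref{app:inputs}.

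\section{Discussion}\label{sec:disc}

\paragraph{Summary of contributions.}
We have determined the minimax error of individual-level calibration in the model of \cite{fan} for $B\le1$, and given a method that attains it without knowing the structure of the means. Dependence between the systems adds exactly one term to the rate.

\paragraph{Practical guidance.}
When respondents outnumber reference questions by a factor of $r$, repeated simulator calls do not improve the order of \eqref{eq:new}. When references outnumber respondents, weak DT components should be checked against the human reference answers before they are used.

\paragraph{Limitations and future directions.}
The algorithm needs upper bounds on the noise scales, which a bounded rating scale provides. Its constants are conservative, and we report no experiments. We have not determined the sharp rate for $B\gg1$, nor the gain from known variances or individual draws when $L\tau\gg\varrho\sigma$.

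\begin{thebibliography}{99}
\bibitem{snn} A.~Agarwal, M.~Dahleh, D.~Shah and D.~Shen. Synthetic nearest neighbors: Extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
\bibitem{si} A.~Agarwal, D.~Shah and D.~Shen. Synthetic interventions. arXiv:2006.07691.
\bibitem{ass} A.~Agarwal, D.~Shah and D.~Shen. On model identification and out-of-sample prediction of principal component regression: Applications to synthetic controls. arXiv:2010.14449.
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{bing} X.~Bing, F.~Bunea, S.~Strimas-Mackey and M.~Wegkamp. Prediction in latent factor regression: Adaptive PCR and beyond. arXiv:2007.10050.
\bibitem{ccz} T.~Cai, T.~T. Cai and A.~Zhang. Structured matrix completion with applications to genomic data integration. \emph{J. Amer. Statist. Assoc.} 111 (2016), 621--633.
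\bibitem{dang} H.~Dang, P.~Patil and A.~Rinaldo. High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality. arXiv:2612.42617.
\bibitem{fan} G.~J. Fan, C.~Huang, T.~Peng, K.~Wang and Y.~Wu. SYN-DIGITS: A synthetic control framework for calibrated digital twin simulation. arXiv:2604.07513, version of October 30, 2026.
\bibitem{hirshberg} D.~A. Hirshberg. Least squares with error in variables. arXiv:2104.08931.
\bibitem{hr} M.~Hoffmann and M.~Reiss. Nonlinear estimation for linear inverse problems with error in the operator. \emph{Ann. Statist.} 36 (2008), 310--336.
\bibitem{jalan} A.~Jalan, Y.~Jedra, A.~Mazumdar, S.~S. Mukherjee and P.~Sarkar. Optimal transfer learning for missing not-at-random matrix completion. arXiv:2503.00174.
\bibitem{lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
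\bibitem{mp} P.~Math\'e and S.~V. Pereverzev. Geometry of linear ill-posed problems in variable Hilbert scales. \emph{Inverse Problems} 19 (2003), 789--803.
\bibitem{reiersol} O.~Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18 (1950), 375--389.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wang} K.~Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2301.10160.
\bibitem{yw} Y.~Yan and M.~J. Wainwright. Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
We first collect three facts used in all the lower bounds.

\paragraph{Gaussian noise is admissible.}
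Put $\sigma_0=\sigma/2$ and $\tau_0=\tau/2$. An $N(0,t^2)$ variable has sub-Gaussian norm $t\sqrt{8/3}\le2t$. Given a DT noise entry $V\sim N(0,t^2)$ with $t\le\tau_0$, take fresh independent $G_1,\dots,G_S\sim N(0,St^2)$ with average $\bar G$. The variables $V+G_i-\bar G$ are independent $N(0,St^2)$ and average to $V$. Hence Assumption~\ref{asm} allows any noise whose entries are centered Gaussian, independent within each system, with standard deviations at most $\sigma_0$ and $\tau_0$ respectively. The deviations $G_i-\bar G$ are independent of $(H,Z,y)$, so the individual draws add no information when the variances are known. By \emph{standard noise} we mean that all entries are independent, with standard deviations exactly $\sigma_0$ and $\tau_0$.

\paragraph{A Gaussian constant.}
There is an absolute $c_0\in(0,1)$ such that, for $k\in\{1,2\}$ and all $p\ge k$, a standard Gaussian $p\times k$ matrix $G$ satisfies
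\begin{equation}\label{eq:gauss}
\mathbb P\big(c_0\sqrt p\le s_k(G)\le s_1(G)\le\sqrt p/c_0\big)\ge3/4.
\end{equation}
Indeed, $G^\top G/p\to I_k$ in probability, and $G$ has full rank almost surely for each of the finitely many remaining $p$.

\begin{lemma}\label{lem:two}
Suppose two priors on models induce the same law of the data, have nonrandom targets $a_+$ and $a_-$, and each give mass at least $3/4$ to a class of models. Then, for every predictor, some model in that class satisfies $\mathbb P\big(\Err\ge\norm{a_+-a_-}/(2\sqrt n)\big)\ge1/4$.
\end{lemma}
\begin{proof}
Under the common law, one of the two events $\norm{\widehat a-a_\pm}\ge\norm{a_+-a_-}/2$ has probability at least $1/2$. Under the corresponding prior, models outside the class contribute at most $1/4$ to this probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Fix any unit vector $u\in\R^n$ and choose $s>0$ with $Ls^2/2=\varrho\sigma_0\tau_0$. Under the prior with sign $\pm$, draw $v\sim N(0,I_m)$ and set
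\[
X=s\,uv^\top,\qquad A=\pm\tfrac L2X,\qquad \beta=c_0B\sqrt m\,\frac v{\norm v^2},\qquad x=X\beta,\qquad a=A\beta.
\]
By \eqref{eq:gauss}, the model is $(1,B,L)$-exact with probability at least $3/4$. The vectors $x=c_0Bs\sqrt m\,u$ and $a_\pm=\pm Lx/2$ do not depend on $v$.

Let the pairs $(E_j,W_j)$ be independent centered Gaussian vectors with
\[
\Cov(E_j)=\sigma_0^2I,\qquad\Cov(W_j)=\tau_0^2I,\qquad\Cov(E_j,W_j)=\mp\varrho\sigma_0\tau_0\,uu^\top .
\]
This is a valid covariance because $\varrho\le1$, and the model has level $\varrho$. Let $w\sim N(0,\tau_0^2I)$ be independent of everything else.

After averaging over $v$, the pairs of columns $(H_j,Z_j)$ are independent centered Gaussian vectors, independent of $y$. Their marginal covariances do not depend on the sign, and
\[
\Cov(H_j,Z_j)=\pm\tfrac12Ls^2uu^\top\mp\varrho\sigma_0\tau_0\,uu^\top=0.
\]
So both priors induce the same law of the data. Lemma~\ref{lem:two} applies, with
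\[
\frac{\norm{a_+-a_-}}{2\sqrt n}=c_0B\sqrt{\frac{\varrho L\sigma\tau m}{8n}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $\Pi$ be the projector onto $\row(X)$. It is nonrandom and has rank at most $n$.

\begin{lemma}\label{lem:noise}
If $C_0$ is a large enough absolute constant, then under any model of level $\varrho$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
\norm W\le\nu,\qquad\norm{E\Pi}\le\zeta,\qquad\norm{EW^\top}\le\omega,\qquad\norm{P_kw}\le q_k\quad(0\le k\le R).
\end{equation}
\end{lemma}
\begin{proof}
We use the following standard facts \cite[Sections~2.6--2.8 and~4.4]{vershynin}, in which $C$ is an absolute constant.
\begin{itemize}
\item If the $V_i$ are independent and centered with $\norm{V_i}_{\psi_2}\le K$, then $\norm{\sum_it_iV_i}_{\psi_2}\le CK\norm t$.
\item We have $\norm{VV'-\mathbb E[VV']}_{\psi_1}\le C\norm V_{\psi_2}\norm{V'}_{\psi_2}$. A sum of $m$ independent centered variables with $\psi_1$ norms at most $K$ exceeds $CK(\sqrt{mt}+t)$ in absolute value with probability at most $2e^{-t}$ (Bernstein's inequality).
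\item For a $p\times p'$ matrix $G$, $\norm G\le2\max u^\top Gv$, where the maximum is over a fixed set of at most $9^{p+p'}$ pairs of unit vectors.
\end{itemize}
By the last fact and a union bound, if $\norm{u^\top Gv}_{\psi_2}\lesssim K$ for all unit $u,v$, then $\norm G\lesssim K\sqrt{p+p'+t}$ with probability at least $1-e^{-t}$.

The entries of $[W\mid w]$ are independent, with sub-Gaussian norm $\lesssim\tau$. Apply the bound with $t=\ell$ to $W$, and to $EO$, where the columns of $O$ are an orthonormal basis of $\row(X)$. This gives the first two inequalities. Next, $w$ is independent of $W$. Conditionally on $W$, apply the bound to $(u_j^\top w)_{j\le k}$ with $t=k+\ell$. Since $\sum_{k\ge1}e^{-k-\ell}\le e^{-\ell}$, this gives the last inequality.

It remains to bound $EW^\top$. If $\varrho=1$, apply the same bound to $E$. Then
\[
\norm{EW^\top}\le\norm E\norm W\lesssim\sigma\tau m+\sigma\tau(n+\ell).
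\]
If $\varrho<1$, then $u^\top EW^\top v=\sum_{j\le m}(u^\top E_j)(v^\top W_j)$ has independent summands. Bernstein's inequality and a union bound over $9^{2n}$ pairs give, with probability at least $1-e^{-\ell}$,
\[
\norm{EW^\top-\mathbb E[EW^\top]}\lesssim\sigma\tau\big\{\sqrt{m(n+\ell)}+n+\ell\big\}.
\]
In both cases $\norm{EW^\top}\le\omega$ once $C_0$ is large. We have used four events, each of which fails with probability at most $e^{-\ell}=\alpha/4$.
\end{proof}

The rest of the proof is deterministic on the event \eqref{eq:event}. Fix $\beta$, $(L,\Delta)$ and $r$ as in the theorem, and put
\[
B=\norm\beta,\qquad f=x-Z\beta,\qquad h_k=\norm{(I-P_k)Z\beta},
\]
\[
D=\sqrt n\,\varepsilon_{DT}(\beta)+B\{2\nu+s_{r+1}(X)\}+q_r.
\]
Then $y=Z\beta+f+w$ and $\norm f\le\sqrt n\,\varepsilon_{DT}(\beta)+B\nu$. The sequence $h_k$ is nonincreasing, and $h_k\le Bs_{k+1}$.

\paragraph{Step 1: The index $K_1$ is not too large.}
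Let $k^\circ$ be the largest $k\le R$ with $q_k\le D$. Then $k^\circ\ge\min(r,R)$, so Weyl's inequality gives $s_{k^\circ+1}\le s_{r+1}\le s_{r+1}(X)+\nu$. Therefore
\begin{equation}\label{eq:a}
\norm f+h_{k^\circ}\le D,\qquad\norm{P_k(f+w)}\le2D\quad(k\le k^\circ).
\end{equation}
For $k^\circ<j\le R$ we have $q_j>D$, and hence
\[
\norm{(P_j-P_{k^\circ})y}\le h_{k^\circ}+\norm f+q_j\le2q_j.
\]
If $k^\circ<K_0$, then $k^\circ$ passes the test in line 2 of the algorithm. In all cases, $K_1\le J:=\min(K_0,k^\circ)$.

The vector $b_k$ is the projection of $\beta$ onto $\spn(v_1,\dots,v_k)$ plus $\sum_{j\le k}s_j^{-1}u_j^\top(f+w)\,v_j$. By \eqref{eq:a},
\begin{equation}\label{eq:b}
\max\{\norm{b_k},\norm{b_k-\beta}\}\le B+2D/s_k\qquad(k\le k^\circ).
\end{equation}

\paragraph{Step 2: The index $K_1$ is not too small.}
We claim that $h_J\le2D$. If $J=k^\circ$, this follows from \eqref{eq:a}. Otherwise $J=K_0<k^\circ$, and $J+1$ violates a condition in line 1. If $s_{J+1}\le\nu$, then $h_J\le B\nu\le D$. If instead $\norm{b_{J+1}}>2\bar B\ge2B$, then \eqref{eq:b} gives $Bs_{J+1}<2D$. This proves the claim. By line 2 and \eqref{eq:a},
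\begin{equation}\label{eq:c}
h_{K_1}\le h_J+\norm{(P_J-P_{K_1})y}+\norm{P_J(f+w)}\le2D+2q_J+2D\le6D.
\end{equation}

\paragraph{Step 3: Bias in the human system.}
Let $k\le K_1$, so that $s_k>\nu$ and $\norm{b_k-\beta}\le3\bar B$. Since $Zb_k=P_ky$,
\[
X(b_k-\beta)=P_k(f+w)-(I-P_k)Z\beta-W(b_k-\beta).
\]
By \eqref{eq:a} and \eqref{eq:b}, this has norm at most $2D+h_k+\nu(B+2D/s_k)\le5D+h_k$. Then \eqref{eq:pair} gives
\begin{equation}\label{eq:d}
\norm{Ab_k-a}\le d_k:=\sqrt n\,\{\varepsilon_{HU}(\beta)+3\bar B\Delta\}+L(5D+h_k).
\end{equation}
The sequence $d_k$ is nonincreasing.

\paragraph{Step 4: Human noise under any coupling.}
For $0\le k\le j\le K_1$, put $b=b_j-b_k$ and $g=g_j-g_k$. Then $b=Z^\top g$, $\norm b\le\norm{b_j}$ and $\norm g\le\norm{g_j}$. Since $s_j>\nu$, we have $\nu\norm g\le\norm b$, so $\norm{X^\top g}\le\norm b+\norm{W^\top g}\le2\norm b$. The identity
\[
Eb=(E\Pi)X^\top g+(EW^\top)g
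\]
now gives
\begin{equation}\label{eq:e}
\norm{E(b_j-b_k)}\le2\zeta\norm b+\omega\norm g\le p_j.
\end{equation}
In particular $\norm{Eb_j}\le p_j$, since $b_0=0$. The sequence $p_j$ is nondecreasing.

\paragraph{Step 5: Balancing.}
We show that
\begin{equation}\label{eq:f}
\norm{Hb_{\widehat k}-a}\le3(d_k+p_k)\qquad\text{for every }k\le K_1.
\end{equation}
If $\widehat k\le k$, then line 3, \eqref{eq:d} and \eqref{eq:e} bound the left side by $2p_k+d_k+p_k$. If $\widehat k>k$, then $\widehat k-1\ge k$ fails the test in line 3. So some $j$ with $\widehat k\le j\le K_1$ satisfies
\[
2p_j<\norm{H(b_j-b_{\widehat k-1})}\le2d_k+p_j.
\]
Thus $p_{\widehat k}\le p_j<2d_k$, and the left side of \eqref{eq:f} is at most $d_{\widehat k}+p_{\widehat k}\le3d_k$.

\paragraph{Step 6: A good index.}
Suppose $B>0$. Put $\theta=\max\{D/B,\sqrt{\omega/L}\}$, and let $k$ be the largest index in $\{0,\dots,K_1\}$ with $s_k>\theta$. Either $k=K_1$ or $s_{k+1}\le\theta$, so \eqref{eq:c} gives
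\[
h_k\le\max(6D,B\theta)\le6D+B\sqrt{\omega/L}.
\]
By \eqref{eq:b}, $\norm{b_k}\le3B$, and therefore $\omega\norm{g_k}\le3B\omega/\theta\le3B\sqrt{L\omega}$. It follows that
\[
d_k+p_k\le\sqrt n\,\{\varepsilon_{HU}(\beta)+3\bar B\Delta\}+11LD+6B\zeta+4B\sqrt{L\omega}.
\]
If $B=0$, the same inequality holds with $k=0$, because $h_0=p_0=0$. Finally,
\[
\sqrt{L\omega}\le\sqrt{C_0\varrho L\sigma\tau m}+(\zeta+L\nu)/2.
\]
Substituting in \eqref{eq:f} and dividing by $\sqrt n$ proves \eqref{eq:upper}.\qed

\subsection{Proof of Corollary~\ref{cor:sub}}
Write $L=L_\cV$ and $r=\dim\cV$, and omit $\cV$ from the defects. As in \cite{fan}, every $z\in\R^{m+1}$ satisfies
\[
\norm{Mz}\le\sqrt n\,\Delta_{HU}\norm z+L\norm{\tM P_\cV z}\le L\norm{\tM z}+\sqrt n\,(\Delta_{HU}+L\Delta_{DT})\norm z.
\]
Taking $z_\star=0$ shows that $(L,\Delta_{HU}+L\Delta_{DT})$ is a transfer pair. The vector $(\beta_\cV,-1)$ is orthogonal to $\cV$, so
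\[
\varepsilon_{HU}(\beta_\cV)\le(1+B_\cV)\Delta_{HU},\qquad\varepsilon_{DT}(\beta_\cV)\le(1+B_\cV)\Delta_{DT}.
\]
Since $\tM P_\cV$ has rank at most $r$, we have $s_{r+1}(X)\le s_{r+1}(\tM)\le\sqrt n\,\Delta_{DT}$. Now \eqref{eq:upper} gives \eqref{eq:sub}.

For the comparison with $F(\cV)$, note that $\gamma_\cV>0$ forces $r\le n$. Hence $\tau\sqrt{(r+\ell)/n}\le\xi_{DT}$. Also $\sigma\sqrt{(n+\ell)/n}\le\xi_{HU}$ and $\sqrt{\varrho L\sigma\tau m/n}\le(\xi_{HU}+L\xi_{DT})/2$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Part (a) follows from Corollary~\ref{cor:sub}, since $\ell=\log40$ is a constant. For part (b), it suffices to prove the lower bound separately for each nonzero term among the seven in \eqref{eq:psi}.

Every $(r,B,L)$-exact model of level $\varrho$ belongs to $\cP$. To see this, take
\[
\cV=\row(\tM)=\{(v,\beta^\top v):v\in\row(X)\}.
\]
Then $e_\star\notin\cV$, $\dim\cV\le r$, $B_\cV\le B$, and both defects vanish. The matrices $\tM$ and $X$ have the same rank, so $s_{\min}(\tM)\ge s_{\min}(X)$. Since $B\le1$, $\norm M\le\sqrt2\norm A$. By \eqref{eq:exact}, $L_\cV\le L$.

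In Steps 2--4 we always set $x=X\beta$ and $a=A\beta$. In Steps 2--5 the two noises are independent, so those models have every level $\varrho$.

\paragraph{Step 1: The dependence term.}
This is Proposition~\ref{prop:one}.

\paragraph{Step 2: The terms $L\tau\sqrt{r/n}$ and $B\sigma$.}
Suppose we observe $z+z'$ for independent $z,z'\sim N(0,I_p)$. The posterior of $z$ is Gaussian with covariance $I_p/2$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure \cite{anderson}. By \eqref{eq:gauss}, every estimator therefore has $\norm{\widehat z-z}\ge c_0\sqrt{p/2}$ with probability at least $3/4$. Using \eqref{eq:gauss} again, there is a fixed $z$ with $0<\norm z\le\sqrt p/c_0$ at which this probability is at least $1/2$. We embed this problem in two ways, both with standard noise.

For $p=r$, put $s=\tau_0\sqrt r/(c_0B)$ and take
\[
X=s\sum_{j\le r}e_je_j^\top,\qquad A=\tfrac L2X,\qquad\beta=\tfrac{\tau_0}s(z,0).
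\]
The model is exact. Only the first $r$ entries of $y$ involve $z$, and they equal $\tau_0(z+z')$. Since $a=\frac12L\tau_0(z,0)$, we get $\Err\gtrsim L\tau\sqrt{r/n}$ with probability at least $1/2$.

For $p=n$, take
\[
X=\frac{2\sigma_0\sqrt n}{c_0L}\,e_1e_1^\top,\qquad A=\sigma_0ze_1^\top,\qquad\beta=Be_1.
\]
The model is exact. Only the first column of $H$ involves $z$, and it equals $\sigma_0(z+z')$. Since $a=B\sigma_0z$, we get $\Err\gtrsim B\sigma$ with probability at least $1/2$.

\paragraph{Step 3: The term $BL\tau\sqrt{m/n}$.}
Index two priors by $(t_1,t_2)=(1,2)$ and $(2,1)$. Let $G_1,G_2$ be the columns of a standard Gaussian $m\times2$ matrix. For $i=1,2$, let row $i$ of $X$ be $\tau_0\sqrt{t_i}\,G_i^\top$, and let row $i$ of $W$ have independent $N(0,(2-t_i)\tau_0^2)$ entries. All other rows of $X$ and all other noise entries are zero. With $\kappa=c_0^2L/4$, set
\[
A=\kappa\,e_1\Big(\frac{e_1}{t_1}+\frac{e_2}{t_2}\Big)^{\!\top}X,\qquad\beta=c_0B\tau_0\sqrt m\,X^\dagger e_1.
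\]
On the event in \eqref{eq:gauss}, $s_{\min}(X)\ge c_0\tau_0\sqrt m$ and $\norm A\le\kappa\tau_0\sqrt{3m/2}/c_0$. Thus $\norm\beta\le B$ and the model is exact. Almost surely, $y=x=c_0B\tau_0\sqrt m\,e_1$ and $a=\kappa x/t_1$.

The remaining data are the triples $(Z_{1j},Z_{2j},H_{1j})$, $j\le m$. They are independent centered Gaussian vectors with covariance
\begin{equation}\label{eq:cov}
\tau_0^2\begin{pmatrix}2&0&\kappa\\0&2&\kappa\\\kappa&\kappa&3\kappa^2/2\end{pmatrix}
\end{equation}
under both priors. The two targets differ by $\kappa\norm x/2\asymp BL\tau\sqrt m$ in norm. Apply Lemma~\ref{lem:two}.

\paragraph{Step 4: The term $BL\tau$.}
Use the same two values of $(t_1,t_2)$, now with a standard Gaussian $n\times2$ matrix. For $j=1,2$, let column $j$ of $X$ be $\tau_0\sqrt{t_j}\,G_j$, and let column $j$ of $W$ have independent $N(0,(2-t_j)\tau_0^2)$ entries. All other columns of $X$ and all other noise entries are zero. Set
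\[
A=\tfrac12c_0L\tau_0\sqrt n\,e_1e_1^\top,\qquad\beta=\frac B2\Big(\frac{e_1}{t_1}+\frac{e_2}{t_2}\Big).
\]
The model is exact on the event in \eqref{eq:gauss}. The matrix $H=A$ is fixed. Under both priors, the triples $(Z_{i1},Z_{i2},y_i)$, $i\le n$, are independent centered Gaussian vectors with covariance \eqref{eq:cov}, now with $\kappa=B/2$. The targets differ by $c_0BL\tau_0\sqrt n/8$ in norm. Apply Lemma~\ref{lem:two}.

\paragraph{Step 5: The defects.}
Use standard noise. In each of the following pairs, the two models differ only in $a$, so Lemma~\ref{lem:two} applies to point masses.

For $\delta_{HU}$, take
\[
M_\pm=\pm\sqrt n\,\delta_{HU}\,e_1e_\star^\top,\qquad\tM=(\sqrt n\,\delta_{HU}/L)\,e_1e_1^\top,\qquad\cV=\spn(e_1).
\]
Then $B_\cV=0$, $L_\cV=L$, $\Delta_{HU}=\delta_{HU}$ and $\Delta_{DT}=0$. The lemma gives error $\delta_{HU}$.

For $L\delta_{DT}$, put $s=\sqrt n\,\delta_{DT}/B$ and take
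\[
M_\pm=\tfrac12Ls\,e_1(e_1\pm Be_\star)^\top,\qquad\tM=s\,e_1e_1^\top,\qquad\cV_\pm=\spn(e_1\pm Be_\star).
\]
Then $B_{\cV_\pm}=B$, $L_{\cV_\pm}=L(1+B^2)/2\le L$, $\Delta_{HU}=0$ and $\Delta_{DT}=\delta_{DT}/\sqrt{1+B^2}$. The lemma gives error $L\delta_{DT}/2$.\qed

\subsection{Proof of Proposition~\ref{prop:ridge}}\label{app:ridge}
Put $s=n^{2/3}$, $\mu=\sqrt{n\lambda_n}$ and $T=(Z^\top Z+\mu^2I)^{-1}Z^\top$, so that $\widehat\beta=Ty$. The inverse exists almost surely. Every estimate below holds with probability tending to one, uniformly in $\mu$. Since $\norm W\lesssim\sqrt n$ and $y$ is independent of $W$,
\[
\norm Z\le2s,\qquad\sqrt n/2\le\norm y\le2\sqrt n,\qquad\norm{Z^\top y}\ge\norm{(I-vv^\top)W^\top y}\ge n/4.
\]
Given $(Z,y)$, we have $E\widehat\beta\sim N(0,\norm{\widehat\beta}^2I)$. Also $A\widehat\beta-a=s(v^\top\widehat\beta-n^{-1/2})u$.

If $\mu\le3s$, then $\norm{\widehat\beta}\ge\norm{Z^\top y}/(\norm Z^2+\mu^2)\ge n^{-1/3}/52$. Hence
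\[
\Err\ge n^{-1/2}\norm{(I-uu^\top)E\widehat\beta}\ge\norm{\widehat\beta}/2\ge n^{-1/3}/104.
\]

If $\mu>3s$, then $\norm T\le\norm Z/\mu^2\le2/(9s)$, so $|v^\top Tx|\le\frac29n^{-1/2}$. Given $Z$, the variable $v^\top Tw$ is centered Gaussian with standard deviation at most $1/s=o(n^{-1/2})$. Thus $|v^\top\widehat\beta|\le n^{-1/2}/2$, and $|u^\top(A\widehat\beta-a)|\ge n^{1/6}/2$. The variable $u^\top E\widehat\beta$ has conditional standard deviation $\norm{\widehat\beta}\le\norm T\norm y\le1$. Therefore $\Err\ge n^{-1/3}/4$.\qed

\subsection{Proof of Proposition~\ref{prop:inputs}}\label{app:inputs}

\paragraph{Part (a).}
Let the noise be zero, put $K=3C+1$, and let $t>0$. Let $\tM$ have the two nonzero rows $t\sqrt n\,e_1^\top$ and $t\sqrt n\,(e_2/K+e_\star)^\top$. Consider two human matrices whose only nonzero row is the first, equal to
\[
t\sqrt n\,(e_1+e_2)^\top\qquad\text{or}\qquad t\sqrt n\,(e_1+e_2+Ke_\star)^\top.
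\]
They produce the same data, and their targets are $Kt\sqrt n$ apart. Let $t\to\infty$ with everything else fixed.

In the first model, $\cV=\spn(e_1+e_2)$ has $B_\cV=0$, $\Delta_{HU}=0$, $\Delta_{DT}\le\sqrt2\,t$ and $L_\cV\le2$. So $F(\cV)\le3t+O(1)$. In the second model, $\cV=\row(\tM)$ has zero defects, and $B_\cV$ and $L_\cV$ do not depend on $t$. So $F(\cV)=O(1)$.

If both guarantees held with probability above $1/2$, some prediction would satisfy both. The triangle inequality would then give $Kt\le3Ct+O(1)$, which fails for large $t$.

\paragraph{Part (b).}
Let $K\ge1$ be a constant to be chosen, and suppose $m\ge K^4n$. Draw $v\sim N(0,I_m)$, and set
\[
X=K\tau_0\,e_1v^\top,\qquad\beta=c_0\sqrt m\,v/\norm v^2,\qquad x=X\beta,\qquad w=0.
\]
Then $y=x$ is nonrandom. All noise is confined to the first row, and the $W_{1j}$ are independent $N(0,\tau_0^2)$. Consider two priors.
\begin{itemize}
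\item In the first, $A=(\sigma_0/K)\,e_1v^\top$ and $a=A\beta$. The $E_{1j}$ are independent $N(0,(1-K^{-2})\sigma_0^2)$ and independent of $W$.
\item In the second, $M=0$ and $E=(\sigma_0/\tau_0)W$.
\end{itemize}
Under both priors, the pairs $(H_{1j},Z_{1j})$ are independent centered Gaussian vectors with variances $\sigma_0^2$ and $(1+K^2)\tau_0^2$ and covariance $\sigma_0\tau_0$. So the data have the same law.

Under the first prior, $\norm a/\sqrt n=c_0\sigma_0K^{-1}\sqrt{m/n}$, and $\norm\beta\le1$ with probability at least $3/4$. On that event, apply the assumed bound with $r=1$, $\Delta=0$ and $L=\sigma/(K^2\tau)$. With conditional probability at least $9/10$,
\[
\Err\lesssim C\sigma\big(1+K^{-2}\sqrt{m/n}\big)\le2C\sigma K^{-2}\sqrt{m/n}.
\]
Choose $K$, depending only on $C$, so large that this forces $\Err\le\norm a/(2\sqrt n)$. Under the common law of the data,
\[
\mathbb P\Big(\frac{\norm{\widehat a}}{\sqrt n}\ge\frac{c_0\sigma}{4K}\sqrt{\frac mn}\Big)\ge\frac34\cdot\frac9{10}>\frac12.
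\]
Under the second prior, $\norm{\widehat a}/\sqrt n$ is the error. Some model in its support therefore satisfies the claim with $c=\min\{K^{-4},c_0/(4K)\}$.\qed

\end{document}
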